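# The price of non-identical sampling for classification

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare i.i.d. sampling in binary classification with independent sampling from a sequence of distributions that have a common regression function. For an arbitrary class of regression functions, suppose that excess misclassification error $\epsilon$ is attainable from $m$ i.i.d. examples. We show that error $\epsilon^{3/4}+m^{-1/2}$, up to logarithmic factors, is then attainable from $m$ non-identical examples, the error being measured under their average distribution. The exponent $3/4$ cannot be improved. In terms of sample size, the worst-case price of non-identical sampling is a factor $\epsilon^{-1/3}$. For convex classes the price is only logarithmic.

**Keywords** Binary classification · Non-identical sampling · Excess misclassification error · Minimax rate

**Mathematics Subject Classifications (2020)** 68T05 · 62H30 · 62C20

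## 1 Introduction

Let $X$ be a compact metric space and $Y=\{1,-1\}$. A probability measure $\rho$ on $X\times Y$ is determined by its marginal $\rho_X$ and its regression function $f_\rho(x)=\mathbb E[y\mid x]$. The Bayes rule is $f_c=\operatorname{sgn}(f_\rho)$, where $\operatorname{sgn}(0)=1$. Writing $t^-=\max\{-t,0\}$, the *excess misclassification error* of a classifier $\mathcal C:X\to Y$ is

$$\mathcal R(\mathcal C)-\mathcal R(f_c)=\int_X(\mathcal C f_\rho)^-\,d\rho_X. \tag{1.1}$$

In the non-identical sampling of Smale and Zhou [14], the examples $(x_i,y_i)$ are independent and share a regression function, but each has its own marginal $\rho_X^{(i)}$. Xiao and Pan [15] studied kernel classifiers in this setting. Their bound contains a drift error, which compares the target marginal with the average

$$\bar\rho_X=\frac1m\sum_{i=1}^m\rho_X^{(i)},$$

and a sample error, which they estimate just as for i.i.d. examples. Related analyses of particular algorithms and classes appear in [6, 7, 9].

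These results suggest that non-identical sampling costs nothing once the drift is removed. We show that this is false and determine how badly it can fail. To remove the drift, we take $\bar\rho_X$ itself as the target marginal.

**Definition 1** A *model* is a nonempty set $\mathcal F$ of Borel functions $X\to[-1,1]$ with a countable subset that is dense in the topology of pointwise convergence. Its *minimax errors* are

$$\varepsilon_{\mathcal F}(n)=\inf_{\mathcal C}\sup_{f\in\mathcal F,\ \rho_X}\mathbb E\int(\mathcal C_{\mathbf z}f)^-d\rho_X,\qquad \nu_{\mathcal F}(m)=\inf_{\mathcal C}\sup_{f\in\mathcal F,\ \{\rho_X^{(i)}\}}\mathbb E\int(\mathcal C_{\mathbf z}f)^-d\bar\rho_X .$$

In the first expression $\mathbf z$ consists of $n$ i.i.d. examples. In the second it consists of $m$ independent examples with marginals $\rho_X^{(i)}$. The infima are over randomized algorithms, which know $\mathcal F$ but not the marginals.

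The countability condition is used only for measurability, and it holds for every set of continuous functions.

Clearly $\varepsilon_{\mathcal F}(m)\le\nu_{\mathcal F}(m)$. In the other direction, the only general bound known to us is the elementary $\nu_{\mathcal F}(n^2)\le2\varepsilon_{\mathcal F}(n)$, which holds because $n$ random indices out of $n^2$ are distinct with probability at least $1/2$. For noiseless labels one can do much better by resampling the data, as in the reduction from leave-one-out prediction to i.i.d. learning; see [2, 8]. This fails for noisy labels, since a resampled input needs a fresh label. Noisy models as in Definition 1 go back to Kearns and Schapire [10].

Our first result needs no assumption on capacity, smoothness or noise.

**Theorem 1** *There is an absolute constant $C$ such that, for every model $\mathcal F$ and every $m\ge3$,*

$$\nu_{\mathcal F}(m)\le C(\log m)^C\left\{\varepsilon_{\mathcal F}(m)^{3/4}+m^{-1/2}\right\}.$$

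The second shows that the exponent is exact.

**Theorem 2** *There are absolute constants $c,C>0$ such that, whenever $m\ge3$ and $\sqrt{(\log m)/m}\le\epsilon\le c$, some model on a space of $m$ points satisfies*

$$\varepsilon_{\mathcal F}(m)\le C\epsilon,\qquad \nu_{\mathcal F}(m)\ge\epsilon^{3/4}/48 .$$

*Remark 1* The gap comes from repeated inputs. The law of one label at $x$ is affine in $f(x)$, whereas two labels also carry information about $f(x)^2$. Garg, Pabbaraju, Shiragur and Valiant [5] used the absence of collisions to separate the two kinds of sampling for uniformity testing. For the learning problem they considered, they found no gap.

*Remark 2* These are comparisons of minimax errors at a given sample size, uniform over models. The model in Theorem 2 depends on $m$, and we do not decide whether one fixed model can have two different asymptotic exponents. We make no claim of computational efficiency.

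Section 2 states the results for two different sample sizes and treats convex models. Section 3 contains the analysis behind the upper bound. The theorems are proved in Section 4.

## 2 Framework with two sample sizes

The following two theorems contain Theorems 1 and 2 as the case $n=m$.

**Theorem 3** *There is an absolute constant $C$ such that, for every model, every $m\ge3$ and every $1\le n\le m$,*

$$\nu_{\mathcal F}(m)\le C(\log m)^C\left\{\varepsilon_{\mathcal F}(n)+\Big(\frac{n\,\varepsilon_{\mathcal F}(n)}m\Big)^{3/4}+m^{-1/2}\right\}. \tag{2.1}$$

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. If $3\le n\le m$, $\sqrt{(\log m)/n}\le\epsilon\le c$ and $(n\epsilon/m)^{3/4}\ge4m^{-1/2}$, then some model on $m$ points satisfies*

$$\varepsilon_{\mathcal F}(n)\le C\epsilon,\qquad\nu_{\mathcal F}(m)\ge\frac1{48}\Big(\frac{n\epsilon}m\Big)^{3/4}.$$

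Substitution in (2.1) gives the following. By Theorem 4, the exponent $1/3$ in it cannot be lowered.

**Corollary 1** *If $\varepsilon_{\mathcal F}(n)\le\epsilon\le1/2$ and $m\ge n\epsilon^{-1/3}+\epsilon^{-2}$, then $\nu_{\mathcal F}(m)\le C(\log m)^C\epsilon$.*

The polynomial loss requires a nonconvex model. It does not occur for balls of a reproducing kernel Hilbert space or of a Hölder space, intersected with $\{\|f\|_\infty\le1\}$.

**Theorem 5** *If $\mathcal F$ is convex, $n,k\in\mathbb N$ and $m\ge12nk$, then*

$$\nu_{\mathcal F}(m)\le12\left\{k\,\varepsilon_{\mathcal F}(n)+2^{-k/2}\right\}.$$

The proof of Theorem 3 has two parts. First, single labels suffice to reach a posterior that is *flat*: its mean cannot be moved far by a small amount of information. Second, a good i.i.d. algorithm shows that a small amount of information would correct the signs of this mean. Hence those signs were already nearly correct.

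The first part is in the spirit of the pinning lemma [12] and of entropy-efficient decompositions [3]. The second uses the information-theoretic generalization bound of [16]. It also adapts the resampling argument behind the spread lemma [1, 4], in the planted form of [13].

We write $\mathrm{KL}$ for relative entropy and $\mathrm I$ for mutual information. Besides chain rules and data processing, we use the following standard facts.

* We have $\mathbb E_Q\varphi\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\varphi$ (the entropy inequality). In particular, for any event $\mathcal A$,
$$Q(\mathcal A)\log(1/P(\mathcal A))\le \mathrm{KL}(Q\|P)+\log2. \tag{2.2}$$
* $\mathrm I(V;D)$ is at most the expected divergence of the law of $D$ given $V$ from any fixed law. The same holds conditionally.
* The divergence between labels with means $a$ and $b$ lies between $(a-b)^2/2$ and $(a-b)^2/(1-b^2)$.
* A random multiset of expected size $t$, drawn from $2N$ elements, has entropy at most $t\log(2N)+t+1$.
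* If $W$ has independent coordinates, and $J$ is independent of $(V,W)$ and contains each index with probability at most $\tau$, then (Shearer's inequality)
$$\mathrm I(V;W_J\mid J)\le\tau\,\mathrm I(V;W). \tag{2.3}$$

A *Bernoulli$(p)$ set* contains each index independently with probability $p$.

## 3 Error analysis

Put $N=\lfloor m/3\rfloor$ and $\ell=\log N$. We write $a\lesssim b$ if $a\le C\ell^Cb$ with an absolute constant $C$. Let $\omega=\ell^{C_0}$. The constants in $\lesssim$ never depend on $C_0$, which is chosen last and large. Except in Lemma 1, we assume that $N$ exceeds a large absolute constant.

### 3.1 Reduction to a flat prior

Fix $x_1,\dots,x_N\in X$ and a finitely supported prior on $\mathcal F$. Draw $f$ from the prior, put $f_i=f(x_i)$, and draw independent labels $y_i$ with means $f_i$.

A *hold-out procedure* chooses $U\subset[N]$ with $\mathbb P(i\in U)\ge1/2$ for every $i$, using randomness independent of $(f,y)$. It then computes $h\in Y^N$ from this randomness and the labels outside $U$.

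**Lemma 1** *If for all points and priors some hold-out procedure satisfies $\mathbb E\sum_{i\in U}(h_if_i)^-\le Nt$, then $\nu_{\mathcal F}(m)\le12t$.*

*Proof* A leave-one-out rule is a table that gives, for each $i$ and each value of $(y_j)_{j\ne i}$, the probability of predicting $h_i=1$. Conditioning the procedure on $i\in U$ gives a rule with $\sum_i\mathbb E(h_if_i)^-\le2Nt$ under the prior.

The tables form a compact convex set on which the risk is affine. By the minimax theorem, each tuple of points has a table that obeys this bound for every $f\in\mathcal F$. The worst-case risk of a fixed table is a Borel function of the tuple, by Definition 1. Enumerating rational tables therefore gives a measurable choice, at an arbitrarily small cost that we ignore.

Now take a non-identical sample and a uniform subset $T\subset[m]$ of size $N-1$. Define $h_T(x)$ by placing $x$ and $(x_j)_{j\in T}$ in random order and applying the table to predict at $x$. For $i$ uniform outside $T$, conditioning on $T\cup\{i\}$ and its inputs gives

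$$\mathbb E\,(h_T(x_i)f(x_i))^-\le2t.$$

Let $\mathcal C(x)$ be the majority value of $h_T(x)$ over $T$ and the internal randomness. If $\mathcal C(x)f(x)<0$, then for each $i$ the event $\{h_T(x)f(x)<0,\ i\notin T\}$ has probability at least $1/2-1/3=1/6$. For $i\notin T$, the point $x_i$ is independent of $h_T$. Integrating against $\rho_X^{(i)}$ and averaging over $i$ gives the bound $12t$. □

For a prior $Q$, a set $U$ and $K\ge0$, define

$$\Psi_K(Q,U)=\max_\Theta\left\{\mathbb E\big\|\mathbb E[f\mid\Theta]-\mathbb Ef\big\|_U^2-K\,\mathrm I(f;\Theta)\right\}.$$

Here $\|\cdot\|_U$ is the Euclidean norm on the coordinates in $U$, and $\Theta$ ranges over finitely valued variables coupled with $f\sim Q$. The maximum is nonnegative, and it is attained by compactness and Carathéodory's theorem.

**Lemma 2** *There are a number $2\le K\lesssim1$ and a hold-out procedure that produces a summary, including $U$, whose posterior $Q$ satisfies $\Psi_K(Q,U)\le1/N$ with probability at least $1-1/N$.*

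*Proof* We use $r=\lceil3\log_2N\rceil$ rounds, starting from $K=0$ and $U=[N]$. Put $\delta=1/(2r)$ and $\Delta=128r^3$. Each round replaces $K$ by $K'=K+\Delta$.

Let $Q$ be the current posterior, $g$ its mean, and $\Psi=\Psi_K(Q,U)$. Take $\Theta$ optimal for $K'$, and set

$$G(\theta)=\mathbb E[f\mid\Theta=\theta]-g,\qquad V=\mathbb E\|G(\Theta)\|_U^2,\qquad J=\mathrm I(f;\Theta).$$

Since $V-K'J\ge0$ and $V-KJ\le\Psi$, we have

$$J\le\Psi/\Delta,\qquad V\le\Psi K'/\Delta\le r\Psi. \tag{3.1}$$

Read the labels on a Bernoulli$(\delta)$ subset $T$ of $U$; they are independent of $\Theta$ given $f$. Draw $\Theta^*$ from the conditional law of $\Theta$ given $O=(T,y_T)$. Add only $(T,\Theta^*)$ to the summary, and replace $U$ by $U\setminus T$. Since $(\Theta^*,O)$ and $(\Theta,O)$ have the same law,

$$\mathrm I(\Theta^*;O\mid f)\le\mathrm I(\Theta^*;O)\le J,\qquad \mathrm I(f;T,\Theta^*)\le\mathrm I(y_T;\Theta\mid T)\le J.$$

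Put $v_i=\mathbf 1_{i\in T}(y_i-g_i)/\delta$ for $i\in U$. Then $\mathbb E\langle G(\Theta^*),v\rangle=\mathbb E\langle G(\Theta),v\rangle=V$. Given $f$, the coordinates of $v-(f-g)$ are independent and centred, with ranges of length at most $2/\delta$. Hoeffding's lemma and the entropy inequality give

$$\mathbb E\langle G(\Theta^*),v-(f-g)\rangle\le\sqrt{2VJ}/\delta.$$

Consequently,

$$\mathbb E\|\mathbb E[f\mid T,\Theta^*]-g\|_U^2\ge2\,\mathbb E\langle G(\Theta^*),f-g\rangle-V\ge V-2\sqrt{2VJ}/\delta.$$

Thus $(T,\Theta^*)$ comes within $2\sqrt{2VJ}/\delta$ of the maximum that defines $\Psi_{K'}(Q,U)$. Append to it an optimal variable for the new posterior $Q'$. The two objective values add, by orthogonality and the chain rule. With (3.1), this gives

$$\mathbb E\Psi_{K'}(Q',U\setminus T)\le\mathbb E\Psi_{K'}(Q',U)\le2\sqrt{2VJ}/\delta\le\Psi/2.$$

Initially $\Psi\le N$, so its final expectation is at most $N^{-2}$, and Markov's inequality applies. Each index remains in $U$ with probability $(1-\delta)^r\ge1/2$. □

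Let $R_1=C_1n(\varepsilon_{\mathcal F}(n)+1/m)$, where the absolute constant $C_1$ is fixed in Lemma 4. Define $u$ and $R$ by

$$u^3=\max\left\{(2R_1/N)^{3/4},\ 4R_1/n,\ N^{-1/2}\right\},\qquad R=Nu^4.$$

Then $u^3$ is at most a constant times the expression in braces in (2.1). We may assume $u\le1$, and so

$$R_1(1+2uN/n)\le R,\qquad R\ge Nu^6\ge1. \tag{3.2}$$

Fix an outcome of Lemma 2 with $\Psi_K(Q,U)\le1/N$, and predict by the signs of $g=\mathbb E_Qf$. After reversing the signs of values, labels and predictions at some indices, we may suppose that $g_i\ge0$. The expected loss is then

$$\bar\Lambda=\mathbb E_Q\sum_{i\in U}f_i^-.$$

**Lemma 3** *If $\bar\Lambda\ge4$, there are a set $\Omega\subset U$, numbers $A\ge u^3$, $M\le1$ and $\Lambda\gtrsim\bar\Lambda$, and a finitely supported prior $\pi$ on $\mathcal F$ with the following properties.*

1. *On $\Omega$ we have $g_i\le A$, and also $g_i>A/2$ unless $A=u^3$.*
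2. *Every $f\in\operatorname{supp}\pi$ satisfies $\sum_{i\in\Omega}|f_i|\mathbf 1\{M/2<-f_i\le M\}\ge\Lambda$ and $\sum_{i\in\Omega}f_i^-\lesssim\Lambda$.*
3. *The values $f(x_1)$, $f\in\operatorname{supp}\pi$, lie in an interval of length $m^{-2}$.*
4. *For every law $P$ and every variable $D$ coupled with $f\sim P$,*
$$\mathbb E\|\mathbb E[f\mid D]-g\|_\Omega^2\lesssim \mathrm{KL}(P\|\pi)+\mathrm I(f;D)+1. \tag{3.3}$$

*Proof* Successively remove disjoint nonempty subsets $\mathcal A$ of $\operatorname{supp}Q$ that violate

$$\|\mathbb E_Q[f\mid\mathcal A]-g\|_U^2\le K\big(\log(1/Q(\mathcal A))+2\big), \tag{3.4}$$

until none is left. Let their masses be $q_j$, with sum $\beta$. The partition into these sets and the remainder has entropy at most $\sum_jq_j\log(1/q_j)+\beta$. Using it as $\Theta$ gives $K\beta\le1/N$.

The event $\sum_Uf_i^-\ge\bar\Lambda/2$ has probability at least $1/N$, so it has probability at least $1/(2N)$ within the remainder. Divide the indices into $O(\ell^2)$ cells according to the dyadic sizes of $g_i$ and $f_i^-$. Here all $g_i\le u^3$ form one class, and values $f_i^-\le1/N$ may be ignored, since they contribute at most $1$.

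Classify each $f$ by its cell of largest negative mass, the dyadic size of that mass, and the value $f(x_1)$ to precision $m^{-2}$. Some class has probability at least $N^{-C}$. Let $\pi$ be $Q$ conditioned on this class. Properties 1–3 follow.

For a unit vector $v$ on $\Omega$, apply (3.4) to the part of this class where $\langle v,f-g\rangle\ge t>0$. We get

$$\pi(\langle v,f-g\rangle\ge t)\le e^{1-t^2/K_1}$$

with $K_1\lesssim1$. Hence $\mathbb E_\pi\exp(\langle v,f-g\rangle^2/(2K_1))\le e^2$. The entropy inequality now gives $\|\mathbb E_Pf-g\|_\Omega^2\le2K_1(\mathrm{KL}(P\|\pi)+2)$. Applying this to the posterior given $D$ and averaging proves (3.3). □

From now on, vectors are indexed by $\Omega$ and functions belong to $\operatorname{supp}\pi$. Our aim is to prove that $\Lambda<\omega^6Nu^3$.

### 3.2 Estimates from identical sampling

For $L\ge1$, an *$L$-packet at $i$* consists of a Poisson$(L)$ number of independent labels with mean $f_i$.

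**Lemma 4** *For each experiment below there is a randomized rule $h\in Y^\Omega$, not depending on $f$ or on the weights $w\in[0,\infty)^\Omega$, with the stated guarantee.*

*(a) Given i.i.d. examples from the marginal $w/\|w\|_1$, whose number is Poisson or binomial with mean $\|w\|_1$,*

$$\mathbb E\sum_iw_i(h_if_i)^-\le R_1(1+\|w\|_1/n).$$

*(b) Given independent Poisson$(w_i/L)$ numbers of $L$-packets at the indices $i$, the same bound holds with the sum restricted to $Lf_i^2\le1$.*

By (3.2), these bounds are at most $R$ on average whenever $w$ is random with $\mathbb E\|w\|_1\le2uN$. The weights may depend on $f$.

*Proof* Suppose that we have $k$ examples from a marginal $\mu$, and put $k'=\min\{k+1,n\}$. Consider $n$ draws from the mixture

$$\frac{k'}{2n}\mu+\Big(1-\frac{k'}{2n}\Big)\delta_{x_1}.$$

With probability at least $1/2$, at most $k$ draws come from the first component. We can simulate the sample conditioned on this event to total variation distance $1/m$, using property 3 for the labels at $x_1$. An i.i.d. algorithm with error at most $\varepsilon_{\mathcal F}(n)+1/m$ then has expected loss under $\mu$ at most

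$$5n(\varepsilon_{\mathcal F}(n)+1/m)/k'.$$

For Poisson or binomial $k$ we have $\mathbb E[1/(k+1)]\le1/\mathbb Ek$. This proves (a) with $C_1=5$.

For (b), apply the rule in (a) to the pooled labels, conditionally on the packet counts. Denote its output on the packet process $D$ by $h'(D)$. The Mecke formula [11, Theorem 4.1] says that the expected sum over the points of a Poisson process equals the integral, against its intensity, of the expected summand with that point added. Thus the bound in (a) holds for

$$\sum_iw_i\,\mathbb E\big(h_i'(D+\zeta_i)f_i\big)^-,$$

where $\zeta_i$ is an independent packet at $i$.

The laws of the label counts $(n_+,n_-)$ in a packet, over all $f_i$ with $Lf_i^2\le1$, dominate a constant multiple of one fixed law. For $L\le4$, use the empty packet. For $L>4$, use fair labels conditioned on

$$|n_+-n_-|\le2\sqrt L,\qquad n_++n_-\le4L.$$

This event has probability at least $1/2$, and on it the likelihood ratio $(1+f_i)^{n_+}(1-f_i)^{n_-}$ is at least $e^{-6}$. Draw $\zeta_i$ from this fixed law, set $h_i=h_i'(D+\zeta_i)$, and enlarge $C_1$. □

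Flatness concerns the signed vector $f$. The i.i.d. algorithm extends it to $|f|$, with an additional term $R$.

**Lemma 5** *For every law $P$, the numbers $a_i=\mathbb E_P|f_i|$ satisfy*

$$\sum_{i:\,a_i\ge4A}a_i^2\lesssim R+\mathrm{KL}(P\|\pi).$$

*Proof* Let $t\ge4A$, let $B=\{i:a_i\ge t\}$ be nonempty, and put $\sigma=\sum_Ba_i$. Use Lemma 4(a) with a Poisson sample $D$ and $w=(4R/\sigma)\mathbf 1_B$. Here $\|w\|_1\le R/A\le uN$, so $\mathbb E\sum_Bh_if_i\ge\sigma/2$.

Comparison with fair labels gives $\mathrm I(f;D)\le4R$. Since $\sum_Bg_i\le\sigma/4$, the Cauchy–Schwarz inequality and (3.3) give

$$|B|t^2\le\sigma^2/|B|\lesssim R+\mathrm{KL}(P\|\pi).$$

Now sum over dyadic $t$. □

The next lemma turns such estimates into bounds on the overlap of independent copies.

**Lemma 6** *Let $\xi(f)\in[0,1]^\Omega$, $j\ge2$, $\Gamma\ge0$ and $K\ge1$. Suppose that $\sum_i(\mathbb E_P\xi_i)^j\le\Gamma+K\,\mathrm{KL}(P\|\pi)$ for all $P$. For independent copies under $\pi$ and $0\le\lambda\le1/(2K\ell)$,*

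$$\log\mathbb E\exp\Big(\lambda\sum_i\xi_i^{(1)}\cdots\xi_i^{(j)}\Big)\le2\lambda(\Gamma+K).$$

*Proof* For $T=(i_1,\dots,i_k)\in\Omega^k$, put $p_T=\mathbb E_\pi\xi_{i_1}\cdots\xi_{i_k}$. The $k$th moment of the sum is $b_k=\sum_Tp_T^j$. Tilting $\pi$ by $\xi_{i_1}\cdots\xi_{i_k}$ costs divergence at most $\log(1/p_T)$. Hence

$$b_{k+1}\le\sum_Tp_T^j\big(\Gamma+K\log(1/p_T)\big)\le(\Gamma+Kk\ell)b_k+K.$$

In the last step we used $p_T^j\log(1/p_T)\le p_T$ for the terms with $p_T<N^{-k}$. By induction, $b_k\le\prod_{s<k}(\Gamma+K+Ks\ell)$. The exponential series is therefore at most $(1-\lambda K\ell)^{-(\Gamma+K)/(K\ell)}$, which gives the claim. □

### 3.3 Separating signs with little information

Assume for contradiction that

$$\Lambda\ge\omega^6Nu^3. \tag{3.5}$$

Since $\Lambda\le NM$, this implies $u\le\omega^{-2}$ and $M\ge u^3$. Define

$$H=Nu^3\max\{A,A^2/M\}\ge1,\qquad M_0=\min\big\{1,\max\{M,A/\sqrt u\}\big\}.$$

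Put $M_{-1}=0$ and $M_l=\min\{1,2^lM_0\}$, stopping when $M_l=1$. For $B\subset\Omega$, define

$$\xi_i^-=|f_i|\,\mathbf 1\{i\in B,\ M/2<-f_i\le M\},\qquad \xi_i^l=f_i\,\mathbf 1\{i\in B,\ M_{l-1}<f_i\le M_l\}.$$

The *cost* of a set $\mathcal A$ of functions is $c(\mathcal A)=\log(1/\pi(\mathcal A))$.

**Definition 2** Write $\xi^+=\xi^l$. The triple $(\mathcal A,B,l)$ is *admissible* if $c(\mathcal A)\le\omega^3H$ and there are numbers $\Sigma^\pm\ge\Lambda/\omega$ such that

$$\Sigma^\pm\le\|\xi^\pm\|_1\le2\Sigma^\pm\quad\text{on }\mathcal A.$$

If $l\ge1$, we also require $\|\xi^0\|_1\le\Lambda$ on $\mathcal A$.

For such a triple, let $\mu_f(i,\pm1)=\xi_i^\pm/\Sigma^\pm$. This is a measure on $\Omega\times Y$ of mass at most $4$. For any measure $\mu$ on $\Omega\times Y$, put $e(h,\mu)=\sum_i\mu(i,-h_i)$.

**Proposition 1** *For an admissible triple, $f\sim\pi(\cdot\mid\mathcal A)$ can be coupled with $h\in Y^\Omega$ so that*

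$$\mathbb E\,e(h,\mu_f)\le\ell^{-4},\qquad\mathrm I(f;h)\lesssim\omega^2H.$$

The rest of this section proves the proposition, in three cases. We need the following version of the bound in [16].

**Lemma 7** *Let $\mu$ be a measure on $\Omega\times Y$ determined by a variable $V$, with expected mass at most $4$. Given $V$, let $\hat\mu$ be one of the following:*

* *$\Theta/k$, where $\Theta$ is a Poisson process with intensity $k\mu$;*
* *the restriction of $\mu/\kappa$ to a Bernoulli$(\kappa)$ set of indices, where all atoms of $\mu$ are at most $\kappa/k$.*

*If $\mathrm I(h;\hat\mu\mid V)\le J\le k$, then $|\mathbb Ee(h,\hat\mu)-\mathbb Ee(h,\mu)|\le4\sqrt{J/k}$.*

*Proof* For fixed $h$ and $|\lambda|\le1$, in both cases

$$\log\mathbb E\big[\exp\{\lambda k(e(h,\hat\mu)-e(h,\mu))\}\mid V\big]\le\lambda^2k\,\mu(\Omega\times Y).$$

The entropy inequality bounds the difference by $4|\lambda|+J/(|\lambda|k)$. Take $|\lambda|=\frac12\sqrt{J/k}$. □

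**Case 1: $A\le\sqrt u$ and $\min\{A,M\}\le u$.**

Put $\Gamma=NA^2+R$. The case assumption and $A\ge u^3$ give $u^2\Gamma\le2H$.

Let $D_s$ consist of $s$ conditionally independent pairs $(i,y)$. Here $i$ is uniform on $[N]$, and $y$ has mean $f_i$ for $i\in\Omega$ and is fair otherwise. For $f\sim P$, let $\mathcal K_P(s)$ be the divergence of the law of $D_s$ from the law it has when $f=g$. Put $s_0=\lceil uN\rceil$.

**Lemma 8** *For every $P$, we have $\mathcal K_P(s_0)\lesssim\omega u^2\Gamma+u\,\mathrm{KL}(P\|\pi)$.*

*Proof* Write $c=\mathrm{KL}(P\|\pi)$ and $V(s)=\mathbb E\|\mathbb E[f\mid D_s]-g\|^2$, which is nondecreasing in $s$. Since $g_i\le1/2$, the chain rule gives

$$V(s)/(2N)\le\mathcal K_P(s+1)-\mathcal K_P(s)\le2V(s)/N. \tag{3.6}$$

We first bound $V$ at $s_1=\lceil N/\omega\rceil$. Let $\mathcal L$ be the likelihood ratio of $D_{2s_1}$ under the prior $\pi$, relative to $f=g$. For independent $f,f'\sim\pi$,

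$$\mathbb E_g\mathcal L^2=\mathbb E\Big(1+\frac1N\sum_i\frac{(f_i-g_i)(f_i'-g_i)}{1-g_i^2}\Big)^{2s_1}\le\mathbb E\exp\Big(\frac8\omega\sum_i|f_i-g_i||f'_i-g_i|\Big).$$

Lemmas 5 and 6, with $\xi=|f-g|/2$ and $j=2$, give $\log\mathbb E_g\mathcal L^2\lesssim\Gamma/\omega$. By data processing and the entropy inequality,

$$\mathcal K_P(2s_1)\le c+\mathbb E_P\log\mathcal L\le2c+\log\mathbb E_g\mathcal L^2.$$

It follows from (3.6) that $V(s_1)\lesssim\Gamma+\omega c$.

Next take $k=\lfloor s_1/s_0\rfloor$ blocks $D^1,\dots,D^k$ of size $s_0$, and put $G_j=\mathbb E[f\mid D^1,\dots,D^j]$. By orthogonality, some $j<k$ satisfies $\mathbb E\|G_{j+1}-G_j\|^2\le V(s_1)/k$. Draw $f^*$ from the posterior given the first $j$ blocks. Then $f^*\sim P$ and

$$\mathbb E[f\mid D^{j+1}]-g=\mathbb E[G_{j+1}-G_j\mid D^{j+1}]+\big(\mathbb E[f^*\mid D^{j+1}]-g\big).$$

Moreover,

$$\mathrm I(f^*;D^{j+1})\le\mathcal K_P((j+1)s_0)-\mathcal K_P(js_0)\le4uV(s_1).$$

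Applying (3.3) to $f^*$, and using $\omega^2u\le1$ and $u\Gamma\ge1$, we obtain

$$V(s_0)\lesssim\omega uV(s_1)+c+1\lesssim\omega u\Gamma+c.$$

One more use of (3.6) proves the lemma. □

Now let $f\sim\pi(\cdot\mid\mathcal A)$. Lemma 4(a), applied to the examples of $D_{s_0}$ in $\Omega$, gives $h'$ with

$$\mathbb Ee(h',\mu_f)\le\frac Ru\cdot\frac\omega\Lambda\le\omega^{-5}.$$

Let $\Theta$ be a Poisson process with intensity $k\mu_f$, where $k=\omega^3H$, conditionally independent of $(D_{s_0},h')$ given $f$. Its entropy is $\lesssim k$. Applying Lemma 8 to the posterior given $\Theta$ and averaging gives

$$\mathrm I(h';\Theta)\lesssim\omega u^2\Gamma+u(c(\mathcal A)+k)\lesssim\omega H.$$

Draw $h$ afresh from the law of $h'$ given $\Theta$. Then $\mathrm I(h;f,\Theta)\lesssim\omega H$ and

$$\mathbb Ee(h,\Theta/k)=\mathbb Ee(h',\Theta/k)=\mathbb Ee(h',\mu_f).$$

Lemma 7 gives $\mathbb Ee(h,\mu_f)\lesssim1/\omega$. This proves Proposition 1 in Case 1.

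### 3.4 Estimates with marginals that depend on the regression function

In the remaining cases $A>u$, so $R\le H$. The labels at the large positive values

$$S(f)=\{i:f_i>M_0\}$$

may carry too much information. We therefore use a sample that mostly avoids them.

Let $f\sim\pi(\cdot\mid\mathcal A)$, let $W_0$ be an independent Bernoulli$(\kappa)$ subset of $\Omega$, and let $W\subset W_0$ be any random set. Write $\mu_f^0$ for the restriction of $\mu_f/\kappa$ to $W_0$. Let $\sigma=+$ if $l=0$, and $\sigma=-$ otherwise. Set

$$L=M_l^{-2},\qquad\tau=\frac{\omega R}{L\kappa\Sigma^\sigma}.$$

Let $\Pi$ be an independent Poisson process with intensity $\tau$ at each index, and let $\Pi_W$ be its restriction to $W$. Place $L$-packets at

* the points of $\Pi_W$ in $B\setminus S(f)$;
* the points of a further Poisson process with intensity $\omega R/(L\kappa\Sigma^{-\sigma})$ on $W_0\cap\operatorname{supp}\xi^{-\sigma}$.

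Let $h$ be the output of Lemma 4(b) on these packets.

**Lemma 9** *This output satisfies*

$$\mathbb Ee(h,\mu_f^0)\le\frac1\omega+\mathbb E\sum_{i\notin W}\mu_f^0(i,\sigma). \tag{3.7}$$

*Let $V_1,V_2$ be determined by $\Pi$ and by variables generated before the sample, and suppose that $V_2$ determines $\Pi_W$. Then*

$$\mathrm I(V_1;h\mid V_2)\lesssim\omega^2H+\tau\,\mathbb E|S(f)\cap W|. \tag{3.8}$$

*Proof* The expected total weight is at most $2\omega^2RN/\Lambda\le2uN$. Both $\xi^+$ and $\xi^-$ are supported where $Lf_i^2\le1$, and $\xi^\sigma$ vanishes on $S(f)$. Dividing the bound of Lemma 4(b) by $\omega R$ gives (3.7).

Given $\Pi_W$, the sample is specified by the deleted points, the added points and the labels. The expected number of points deleted because they lie in $S(f)$ is at most $\tau\mathbb E|S(f)\cap W|$.

The expected number of added points is at most $4\omega RM_0^2/M$ if $l=0$, and at most $4\omega RM_l$ otherwise. Both quantities are at most $4\omega H$. The entropy bound for multisets accounts for these two parts.

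A packet at $i$ has divergence at most $Lf_i^2$ from a packet of fair labels. This is at most $1$ for an added packet. For the other packets, the expected total is at most

$$\frac{\omega R}{\Sigma^\sigma}\,\mathbb E\Big(\|\xi^0\|_1+\sum_if_i^-\Big)\lesssim\omega^2R,$$

by admissibility and property 2 of Lemma 3. Adding the three parts proves (3.8). □

**Case 2: $A>\sqrt u$.**

Here $M_0=1$ and $S(f)$ is empty. Proposition 1 follows from Lemma 9 with $\kappa=1$ and $W=\Omega$, since $\Pi$ is independent of $f$.

**Case 3: $u<A\le\sqrt u$ and $M>u$.**

Now $M_0^2\ge u$ and $H\le M_0^2Nu^3$. Set

$$\kappa=M_0^2/\omega,\qquad\gamma=\ell^{-6},\qquad r=\lceil\log_2N\rceil,$$

$$t=4\omega^3H,\qquad t_j=2^{r+1-j}t,\qquad k_j=t_j/\ell^2.$$

By (3.5), $\tau\le\omega^{-3}$.

The next lemma connects two copies of $f$. The first nearly avoids $W$ with its large values, and the last is independent of $W$. Consecutive copies share a test sample, which lets us transfer the accuracy of $h$ from the first to the last.

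**Lemma 10** *There are random functions $f^0,\dots,f^r$, sets $W_0,\dots,W_r$ and processes $\Theta_0,\dots,\Theta_{r-1}$ such that, with $W=\bigcap_jW_j$, the following hold.*

1. *The sets are independent. The set $W_0$ is Bernoulli$(\kappa)$ and the others are Bernoulli$(1-\gamma)$. Each $f^j$ has law $\pi(\cdot\mid\mathcal A)$ and is independent of $(W_0,\dots,W_j)$.*
2. *For both $f=f^j$ and $f=f^{j+1}$, the process $\Theta_j$ given $(f,W_0)$ is Poisson with intensity $k_j\mu_f^0$, and*
$$\mathrm I(f,\Theta_j;W_1,\dots,W_r\mid W_0)\lesssim t_j.$$
3. *We have $\mathbb E|S(f^0)\cap W|\le3t$. For $j\ge1$ and $i\notin S(f^0)$, we have $\mathbb P(i\notin W_j\mid f^0,W_0)\le\gamma$.*

*Proof* We first show that large subsets of $S(f)\cap W_0$ are unlikely under $\pi$. Since $P(i\in S(f))\le\mathbb E_P|f_i|/M_0$, Lemma 5 gives

$$\sum_iP(i\in S(f))^8\lesssim N(4\sqrt u)^8+\frac{R+\mathrm{KL}(P\|\pi)}{M_0^2}\lesssim\frac{R+\mathrm{KL}(P\|\pi)}{M_0^2}.$$

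Put $p=\gamma^8$ and $\pi_T=\pi(T\subset S(f))$. Call $(f,W_0)$ *bad* if some $T\subset S(f)\cap W_0$ has $|T|\ge t$ and $\pi_T>p^{|T|}$. For $f\sim\pi$, the probability of this event is at most

$$\sum_{|T|\ge t}\kappa^{|T|}\pi_T\big(\pi_Tp^{-|T|}\big)^7\le2^{-t}\,\mathbb E(1+2\kappa p^{-7})^{|S_1\cap\dots\cap S_8|}\le2^{-t}e^R.$$

Here the $S_i$ are independent copies of $S(f)$, and the last step is Lemma 6 with $j=8$. Under $\pi(\cdot\mid\mathcal A)$, the probability is at most $2^{-t}e^{R+c(\mathcal A)}\le1/N$.

Draw $f^0$ and $W_0$ independently. Let $T_0$ be empty if the pair is bad, and let $T_0=S(f^0)\cap W_0$ otherwise.

After $j$ steps we have a history $\mathcal W_j=(W_0,\dots,W_j)$ and a state

$$\mathbf s_j=(f^0,\dots,f^j;\ T_0,\dots,T_j;\ \Theta_0,\dots,\Theta_{j-1}).$$

We maintain property 1, together with

$$T_0\cap W_1\cap\dots\cap W_j\subset T_j\subset T_0\cap S(f^j),\qquad\mathbb E|T_j|\le t_j. \tag{3.9}$$

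For the next step, denote the present state by $\tilde{\mathbf s}_j$. Draw $\Theta_j$ with intensity $k_j\mu^0_{\tilde f^j}$, draw $W_{j+1}$ independently, and put $V=W_{j+1}\setminus\tilde T_j$. Draw a fresh state $\mathbf s_j$ from the conditional law of $\tilde{\mathbf s}_j$ given $(\mathcal W_j,\Theta_j,V)$. Form $\mathbf s_{j+1}$ by appending to $\mathbf s_j$ the process $\Theta_j$ and

$$f^{j+1}=\tilde f^j,\qquad T_{j+1}=T_j\cap\tilde T_j.$$

Resampling preserves the joint law of the state with $(\mathcal W_j,\Theta_j,V)$. All earlier distributional statements therefore remain true. So do property 1 for $f^{j+1}$ and both Poisson descriptions of $\Theta_j$. Also $T_j\cap V=\emptyset$, whence $T_j\cap W_{j+1}\subset\tilde T_j$. This gives the inclusions in (3.9) for $j+1$.

We next bound $\mathbb E|T_{j+1}|$. Given $\tilde{\mathbf s}_j$, $\mathcal W_j$ and $\Theta_j$, the law of $V$ has divergence $|\tilde T_j|\log(1/\gamma)$ from that of a Bernoulli$(1-\gamma)$ set. The entropy of $\Theta_j$ is at most $t_j$. Given $\mathbf s_j$, the entropy of $T_{j+1}\subset T_j$ is at most $t_j\log2$ on average. Revealing $\mathcal W_j,\Theta_j,V,\mathbf s_j,T_{j+1}$ in this order, we get

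$$\mathrm I(\tilde f^j;T_{j+1})\le0+t_j+t_j\log(1/\gamma)+0+t_j\log2.$$

The posterior of $\tilde f^j$ given $T_{j+1}$ is supported on $\{f:T_{j+1}\subset S(f)\}$. Since $T_{j+1}\subset T_0$, this set has $\pi$-measure at most $p^{|T_{j+1}|-t}$. Hence

$$(\mathbb E|T_{j+1}|-t)\log(1/p)\le c(\mathcal A)+\mathrm I(\tilde f^j;T_{j+1})\le2t_j\log(1/\gamma).$$

Thus $\mathbb E|T_{j+1}|\le t+t_j/4\le t_{j+1}$, and (3.9) is proved.

The set $W_{j+1}$ is determined by $V$ and by $W_{j+1}\setminus V\subset\tilde T_j$. For the resampled state, the same divergence and entropy bounds give

$$\mathrm I(\mathbf s_j,\Theta_j;W_{j+1}\mid\mathcal W_j)\lesssim t_j.$$

Given $W_0$, the pair $(f^j,\Theta_j)$ is independent of $W_1,\dots,W_j$, and $(f^{j+1},\Theta_j)$ is independent of $W_1,\dots,W_{j+1}$. Both pairs belong to every later state. The chain rule and $\sum_{s\ge j}t_s\le2t_j$ prove property 2.

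Finally, (3.9) and the bound on bad pairs give $\mathbb E|S(f^0)\cap W|\le t_r+1\le3t$. Given the resampled state and $\mathcal W_j$, an index outside $T_j$ belongs to $V\subset W_{j+1}$ with probability $1-\gamma$. Since $T_j\subset S(f^0)$, property 3 follows. □

Apply Lemma 9 to $(f^0,W_0,W)$. By property 3,

$$\mathbb Ee(h,\mu^0_{f^0})\le1/\omega+2r\gamma.$$

For $f=f^j$ or $f=f^{j+1}$, combine (2.3), property 2 and (3.8) to get

$$\mathrm I(f,\Theta_j;h\mid W_0)\le\mathrm I(f,\Theta_j;\Pi_W\mid W_0)+\mathrm I(f,\Theta_j;h\mid W_0,\Pi_W)\lesssim\tau t_j+\omega^2H\lesssim t_j/\omega.$$

By Lemma 7, both $\mathbb Ee(h,\mu^0_{f^j})$ and $\mathbb Ee(h,\mu^0_{f^{j+1}})$ differ from $\mathbb Ee(h,\Theta_j/k_j)$ by $\lesssim\omega^{-1/2}$. Summing over $j$ gives

$$\mathbb Ee(h,\mu^0_{f^r})\le2r\gamma+C\ell^C\omega^{-1/2}. \tag{3.10}$$

It remains to pass from $W_0$ to $\Omega$. Let $J$ be the support of $\Pi$, and let $\Xi=(\Pi,W_0\cap J,W\cap J)$. The indices in $J$ contribute at most $4\tau$ to $\mathbb Ee(h,\mu_{f^r})$.

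Given $(f^r,\Xi)$, the set $W_0\setminus J$ is a Bernoulli$(\kappa)$ subset of $\Omega\setminus J$. By (3.8), $\mathrm I(W_0;h\mid f^r,\Xi)\lesssim\omega^2H$. Apply the second form of Lemma 7 outside $J$, with $k=\kappa\Lambda/\omega\ge\omega^4H$. Together with (3.10), this gives $\mathbb Ee(h,\mu_{f^r})\le\ell^{-4}$.

Since $f^r$ is independent of $\Xi$, (3.8) also gives $\mathrm I(f^r;h)\lesssim\omega^2H$. This completes the proof of Proposition 1. □

## 4 Deriving learning rates

*Proof of Theorem 3* Assume (3.5). Start with $\mathcal A=\operatorname{supp}\pi$, $B=\Omega$ and $l=0$, and repeat the following step.

Restrict $\mathcal A$ so that $\|\xi^-\|_1$ lies in one dyadic interval, and $\|\xi^l\|_1$ either lies in one dyadic interval or is below $\Lambda/\omega$. We use the intervals $[2^s\Lambda/\omega,2^{s+1}\Lambda/\omega]$, $s\ge0$. Choosing the most likely class raises the cost by $\lesssim1$. If $\|\xi^l\|_1<\Lambda/\omega$, pass to the next $l$.

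Otherwise apply Proposition 1. By Markov's inequality, there is a value of $h$ whose posterior has mean error at most $4\ell^{-4}$ and divergence $\lesssim\omega^2H$ from $\pi(\cdot\mid\mathcal A)$. Replace $\mathcal A$ and $B$ by

$$\{f\in\mathcal A:e(h,\mu_f)\le\ell^{-3}\}\quad\text{and}\quad\{i\in B:h_i=-1\}.$$

The new family has posterior probability at least $1/2$. By (2.2), the cost rises by $\lesssim\omega^2H$. For each remaining $f$, the mass $\|\xi^l\|_1$ is multiplied by at most $\ell^{-3}$, and $\|\xi^-\|_1$ is multiplied by at least $1-\ell^{-3}$.

There are $O(\ell^2)$ steps. Throughout, $\|\xi^-\|_1\ge\Lambda/2$ and $c(\mathcal A)\lesssim\omega^2H$, so $c(\mathcal A)\le\omega^3H$. Every triple used is therefore admissible.

At the end, all positive parts have mass below $\Lambda/\omega$. Thus

$$\sum_{i\in B}f_i\le-\Lambda/4\quad\text{for every }f\in\mathcal A,\qquad|B|\ge\Lambda/(2M).$$

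By (3.3),

$$\frac{(\Lambda/4+\sum_Bg_i)^2}{|B|}\lesssim c(\mathcal A)+1\lesssim\omega^2H. \tag{4.1}$$

If $A>u^3$, then $g_i>A/2$, and the left side is at least $\frac18\Lambda\max\{A,A^2/M\}\ge\omega^6H/8$. If $A=u^3$, then $H=Nu^6$, and the left side is at least $\Lambda^2/(16N)\ge\omega^{12}H/16$. Either bound contradicts (4.1) when $C_0$ is large.

Hence (3.5) fails, and $\bar\Lambda\lesssim\omega^6Nu^3$. This is also true when $\bar\Lambda<4$. The exceptional event in Lemma 2 adds at most $1$ to the expected hold-out loss. Lemma 1 gives $\nu_{\mathcal F}(m)\lesssim\omega^6u^3$, which is (2.1). Bounded values of $m$ are absorbed into the constant. □

*Proof of Theorem 4* Let $X=[m]$ and put

$$u=(n\epsilon/m)^{1/4},\qquad a=u^3,\qquad q=u^4.$$

Then $ma^2\ge16$. Taking $c$ small makes $u$ small and $n,m$ large.

For each of $\lceil e^{4ma^2}\rceil\le e^{5ma^2}$ indices $\theta$, partition $X$ at random into sets $B_\theta,P_\theta,E_\theta$. Each point is assigned independently, with probabilities $(1-q)/2$, $(1-q)/2$ and $q$. For $h,y\in Y^m$, let $d_\theta(h,y)$ count the points with $y_x=1$ at which either $h_x=1$ and $x\in B_\theta$, or $h_x=-1$ and $x\in P_\theta$.

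With positive probability, the following three properties hold.

(a) Every $E_\theta$ has at most $2qm$ points.

(b) Every set of at least $10mu^2$ points is disjoint from fewer than $\lceil a^{-2}\rceil$ of the sets $E_\theta$.

(c) Whenever $y$ has at least $m/3$ positive entries, for every $h$ fewer than $200$ indices satisfy $d_\theta(h,y)<m/12$.

Indeed, Chernoff's inequality and union bounds show that (a) and (b) fail with probabilities at most $e^{5mu^6-mu^4/3}$ and $2^me^{-5m}$. In (c), a given index qualifies with probability at most $e^{-m/40}$, by Hoeffding's inequality. So (c) fails with probability at most $4^me^{200(5ma^2-m/40)}$. The three bounds sum to less than $1$.

Fix such partitions. Let $\mathcal F$ consist of all $f$ for which, for some $\theta$,

$$f=-a\ \text{ on }B_\theta,\qquad f\in\{0,1\}\ \text{ on }P_\theta,\qquad f\in\{1,-1\}\ \text{ on }E_\theta.$$

*Non-identical sampling.* Take $\rho_X^{(i)}=\delta_i$ and choose $\theta$ uniformly. Independently at each point, let $f=1$ with probability $a$ on $P_\theta$, and let $f$ be a fair sign on $E_\theta$. Given $\theta$, the labels are independent with means $-a$, $a$ and $0$. Their divergence from fair labels is at most $ma^2$.

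Let $h$ be the output of any algorithm. Consider the event that $y$ has at least $m/3$ positive entries and $d_\theta(h,y)<m/12$. If the labels were fair and independent of $\theta$, property (c) would bound its probability by $200e^{-4ma^2}$. By (2.2), its actual probability is at most

$$\frac{ma^2+\log2}{4ma^2-\log200}<\frac12.$$

The probability of fewer than $m/3$ positive labels is below $1/4$. Hence $\mathbb Ed_\theta(h,y)\ge m/48$.

An error on $B_\theta$ costs $a$. On $P_\theta$, the conditional mean of $f(x)$ given $\theta$ and $y$ is $2a/(1+a)\ge a$ when $y_x=1$. Therefore $\nu_{\mathcal F}(m)\ge a/48$.

*Identical sampling.* Use two subsamples of size $k=\lfloor n/2\rfloor$. Let $h_0(x)=-1$ exactly when $(x,-1)$ occurs in the first subsample. Let $G$ be the set of points that occur there with both labels.

The candidates are $h_0$ and, if $|G|\ge10mu^2$, one classifier $h_\theta$ for each $\theta$ with $E_\theta\cap G=\emptyset$. Here $h_\theta=-1$ on $B_\theta$ and $h_\theta=h_0$ elsewhere. By (b), there are at most $m$ candidates. Select one with the fewest errors on the second subsample. By Hoeffding's maximal inequality, this adds at most $\sqrt{2(\log m)/k}\le C\epsilon$ to the expected error of the best candidate.

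Fix any marginal $\mu$ and any $f\in\mathcal F$, with index $\theta$. Neither $h_0$ nor $h_\theta$ incurs loss on $P_\theta$. On $E_\theta$ they incur loss only at unseen points, and its expectation is at most $2qm/k\le C\epsilon$.

A point $x\in B_\theta$ belongs to $G$ with probability at least a constant times $\min\{1,k\mu(x)\}^2$. The expected loss of $h_0$ on $B_\theta$ is therefore at most

$$a\sum_{x\in B_\theta}\mu(x)e^{-k\mu(x)/2}\le\frac ak\sum_{x\in B_\theta}\min\{1,k\mu(x)\}\le\frac{Ca}k\sqrt{m\,\mathbb E|G|}.$$

If $\mathbb E|G|\le20mu^2$, this is at most $Cmu^4/n=C\epsilon$.

Otherwise, the bounded differences inequality gives

$$\mathbb P(|G|<10mu^2)\le e^{-n\epsilon}\le1/(n\epsilon)\le\epsilon.$$

Labels on $E_\theta$ are deterministic, so $E_\theta\cap G=\emptyset$. Thus, with probability at least $1-\epsilon$, the candidates include $h_\theta$, which has no loss on $B_\theta$. In both cases the expected error is at most $C\epsilon$. □

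*Proof of Theorem 5* Fix $N=\lfloor m/3\rfloor\ge4nk$ points and a finitely supported prior. Reveal the labels in a uniformly random order.

After round $j$, let $\mathcal Y_j$ denote the revealed indices and labels, and let $U_j$ be the remaining indices. The analysis also uses an auxiliary variable $\Theta_j$, with $\Theta_0=f$ and $\mathcal Y_0$ empty. Put

$$F_j=\mathbb E[f\mid\mathcal Y_j,\Theta_j],\qquad \Lambda_j=\frac12\mathbb E\sum_{i\in U_j}(|f_i|-|F_{j,i}|),\qquad J_j=\mathrm I(y_i;\Theta_j\mid\mathcal Y_j,i),$$

where $i$ in the last expression is uniform on $U_j$. Thus $\Lambda_j$ is the least expected loss on $U_j$ given $(\mathcal Y_j,\Theta_j)$. We have $\Lambda_0=0$ and $J_0\le\log2$.

By convexity, $F_j\in\mathcal F$. Let $\Theta_{j+1}$ consist of $n$ i.i.d. examples with uniform index in $U_j$ and regression function $F_j$. A nearly optimal i.i.d. algorithm turns these into $h$ with

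$$\mathbb E\sum_{U_j}h_if_i=\mathbb E\sum_{U_j}h_iF_{j,i}\ge\mathbb E\sum_{U_j}|F_{j,i}|-2N\varepsilon_{\mathcal F}(n)-\eta,$$

where $\eta>0$ is arbitrary. However many further labels are revealed, it follows that $\Lambda_{j+1}\le\Lambda_j+N\varepsilon_{\mathcal F}(n)$.

Conditional independence of the examples gives

$$\mathrm I(f;\Theta_{j+1}\mid\mathcal Y_j)\le\mathrm I(\Theta_j;\Theta_{j+1}\mid\mathcal Y_j)\le nJ_j.$$

Apply the chain rule to the next $2n$ real labels. There is a deterministic $s<2n$ such that revealing $s$ of them gives $J_{j+1}\le J_j/2$.

After $k$ rounds, at most $N/2$ labels have been revealed. By Pinsker's inequality, the loss of $\operatorname{sgn}\mathbb E[f\mid\mathcal Y_k]$ on $U_k$ is at most

$$\Lambda_k+\frac12\mathbb E\sum_{i\in U_k}\big|F_{k,i}-\mathbb E[f_i\mid\mathcal Y_k]\big|\le Nk\,\varepsilon_{\mathcal F}(n)+N\sqrt{J_k/2}.$$

This rule uses only real labels, and $J_k\le2^{-k}$. Lemma 1 completes the proof. □

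*Proof of Theorems 1 and 2* Take $n=m$ in Theorems 3 and 4. In (2.1), use $\varepsilon_{\mathcal F}(m)\le\varepsilon_{\mathcal F}(m)^{3/4}$. The last hypothesis of Theorem 4 follows from $\epsilon\ge m^{-1/2}$ when $c\le4^{-4}$. □
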